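# An Elementary Proof of the Globalized Robust Counterpart Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The globalized robust counterpart (GRC) of an uncertain inequality bounds its violation by the distance from the parameter to an inner uncertainty set. Ben-Tal, Brekelmans, den Hertog and Vial showed that the GRC is equivalent to one inequality in conjugate and support functions. Their theorem concerns convex uncertainty sets, a real-valued constraint function that is concave in the parameter, and a real-valued convex distance function that vanishes on the diagonal. Their proof uses both Lagrangian and Fenchel duality. We give a short proof that invokes no duality or separation theorem and needs only the definition of convexity and the completeness of the real numbers. Under a relative interior condition, the argument also covers functions with restricted domains, in general with one more vector variable.

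**Keywords:** globalized robust counterpart, conjugate functions, elementary proof

**JEL-classification:** C61

## 1 Introduction

Robust optimization protects a decision against every value that an uncertain parameter can take in a prescribed set. The *globalized robust counterpart* (GRC), which goes back to Ben-Tal et al. (2006), also says what may happen outside that set: the constraint may fail, but only by an amount governed by the distance to the set. This amounts to infinitely many inequalities, so a finite reformulation is needed for computation.

Ben-Tal et al. (2015a, Theorem 1) found such a reformulation for constraints that are concave in the parameter. They first exchange a minimum and a maximum by Lagrangian duality. They then treat three subproblems, one of them by Fenchel duality, and reassemble the results. They also indicate a second route, which applies the Fenchel-based theorem of Ben-Tal et al. (2015b) to a lifted uncertainty set. On that route the support function of the lifted set, which couples both uncertainty sets with the distance function, remains to be computed.

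The theorem has since been carried over to distributionally robust optimization. Ding et al. (2020) repeat the exchange argument for uncertain moments, and Li and Xing (2022) use the theorem to obtain semidefinite reformulations. One can also derive it from general convex duality, for example from the formula for the conjugate of a sum (Rockafellar, 1970, Theorem 16.4). Zhen et al. (2021) give a careful account of such duality in robust optimization. All the derivations known to us thus rest on a strong duality theorem, and through it on the separation of convex sets.

The proof in this note is simpler in three respects.

- It imports no theorem. The whole argument is the proof in Section 3 and the two paragraphs that prove Lemma A.1.
- It has no subproblems. The reformulation is read as one pointwise inequality, and one application of the lemma produces all its variables. No question of a duality gap or of dual attainment arises.
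- It uses no topology. Continuity, closedness, compactness and relative interiors play no part.

The ingredients are classical, and our contribution is the direct reduction of the theorem to them. Lemma A.1 is a form of the finite-dimensional Hahn–Banach theorem, proved by the comparison of slopes that goes back to Helly (1912). Obtaining multipliers by perturbing arguments is the viewpoint of Rockafellar (1974). Deriving multiplier rules directly from Hahn–Banach is the approach of Simons (2007). The observation that two multipliers coincide because the distance vanishes on the diagonal is taken from Ben-Tal et al. (2015a).

Section 2 recalls the model and Section 3 proves the theorem. Section 4, which the main proof does not need, deals with restricted domains. Section 5 closes the note.

### Notation

For fixed $x$, the concave conjugate of $f(.,x)$, the convex conjugate of $\phi$, and the support function of a set $S$ are

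$$f_*(u,x)=\inf_b\{u^Tb-f(b,x)\},\qquad \phi^*(p;q)=\sup_{s,t}\{p^Ts+q^Tt-\phi(s,t)\},$$

$$\delta^*(u\mid S)=\sup_{y\in S}u^Ty.$$

We write $\operatorname{ri}(S)$ for the relative interior of $S$.

## 2 The globalized robust counterpart

Consider a constraint $f(a,x)\le 0$ with decision $x\in\mathbb R^n$ and uncertain parameter $a\in\mathbb R^m$. Given $a_0\in\mathbb R^m$, $A\in\mathbb R^{m\times L}$ and $Z_1,Z_2\subset\mathbb R^L$, the inner and outer uncertainty sets are

$$U_i=\{a_0+A\zeta\mid \zeta\in Z_i\},\qquad i=1,2. \tag{1}$$

For a distance function $\phi$, the GRC is

$$f(a,x)\le \inf_{a'\in U_1}\phi(a,a'),\qquad \forall a\in U_2. \tag{2}$$

Equivalently, $\phi(a,a')-f(a,x)\ge0$ for all $a\in U_2$ and $a'\in U_1$.

In addition to the hypotheses of Theorem 1 below, Ben-Tal et al. (2015a) assume that $\phi\ge0$, that $Z_1$ is compact with $0\in\operatorname{ri}(Z_1)$, and that $Z_1\subset Z_2$. The infimum in (2) is then a minimum. We do not use these assumptions, so Theorem 1 contains their theorem.

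## 3 Deriving the tractable GRC

**Theorem 1.** *Let $f(.,x):\mathbb R^m\to\mathbb R$ be concave for every $x\in\mathbb R^n$. Let $\phi:\mathbb R^m\times\mathbb R^m\to\mathbb R$ be convex, with $\phi(a,a)=0$ for all $a\in\mathbb R^m$. Let $Z_1,Z_2$ be nonempty and convex, and let $U_1,U_2$ be given by (1). Then (2) holds for $x$ if and only if*

$$a_0^T(v+w)+\delta^*(A^Tv\mid Z_1)+\delta^*(A^Tw\mid Z_2)-f_*(v+w,x)+\phi^*(v;-v)\le0 \tag{3}$$

*for some $v,w\in\mathbb R^m$.*

*Proof.* By definition, the left-hand side of (3) is

$$\sup_{a'\in U_1}v^Ta'+\sup_{a\in U_2}w^Ta+\sup_b\{f(b,x)-(v+w)^Tb\}+\sup_{s,t}\{v^T(s-t)-\phi(s,t)\}.$$

These suprema are over independent variables, and none is $-\infty$. Hence (3) says exactly that

$$\phi(s,t)-f(b,x)\ \ge\ v^T(s-a)-v^T(t-a')-(v+w)^T(b-a) \tag{4}$$

for all $a\in U_2$, $a'\in U_1$ and $s,t,b\in\mathbb R^m$. Taking $s=b=a$ and $t=a'$ gives (2).

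Conversely, assume (2). The function

$$h(y,a,a')=\phi(a+y_1,\,a'+y_2)-f(a+y_3,\,x),\qquad y=(y_1,y_2,y_3),$$

is convex on $\mathbb R^{3m}\times(U_2\times U_1)$ and nonnegative where $y=0$. By Lemma A.1, there is a $\lambda\in\mathbb R^{3m}$ with $h\ge\lambda^Ty$ on this whole set. Define $v,z,w$ by $\lambda=(v,-z,-v-w)$, and substitute $y=(s-a,\,t-a',\,b-a)$. This gives

$$\phi(s,t)-f(b,x)\ \ge\ v^T(s-a)-z^T(t-a')-(v+w)^T(b-a) \tag{5}$$

for all $a\in U_2$, $a'\in U_1$ and $s,t,b\in\mathbb R^m$. Fix $a,a',b$ and put $s=t$. Since $\phi(t,t)=0$, the linear function $t\mapsto(v-z)^Tt$ is bounded above on $\mathbb R^m$. Thus $z=v$, and (5) is (4). □

Two comments on the proof are in order.

- The existence step cannot be avoided. Take $U_1=U_2=\{0\}$, $\phi=0$ and $f(.,x)=-h$. Then Theorem 1 says that a convex $h:\mathbb R^m\to\mathbb R$ with $h(0)\ge0$ lies above a linear function. This is Lemma A.1 for a one-point set $U$, so every proof of the theorem establishes at least that much. The general lemma costs nothing more, because its induction carries the set $U$ along anyway.

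- The condition $\phi(t,t)=0$ enters only in the last step. It matters there that $t$ ranges over all of $\mathbb R^m$, as Example 2 will show.

## 4 GRCs for functions with restricted domains

Some examples in Ben-Tal et al. (2015a) involve functions that are defined only for nonnegative parameters. The same proof handles restricted domains under a regularity condition.

**Theorem 2.** *Fix $x$. Let $f(.,x)$ be real-valued and concave on a convex set $D\subset\mathbb R^m$, and $-\infty$ elsewhere. Let $\phi$ be real-valued and convex on a convex set $E\subset\mathbb R^{2m}$, and $+\infty$ elsewhere. Let $Z_1,Z_2$ be convex, and suppose there are points*

$$\bar a\in\operatorname{ri}(U_2)\cap\operatorname{ri}(D),\qquad \bar a'\in\operatorname{ri}(U_1),\qquad\text{with }(\bar a,\bar a')\in\operatorname{ri}(E). \tag{6}$$

*Then (2) holds if and only if*

$$a_0^T(z+w)+\delta^*(A^Tz\mid Z_1)+\delta^*(A^Tw\mid Z_2)-f_*(v+w,x)+\phi^*(v;-z)\le0 \tag{7}$$

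*for some $v,w,z\in\mathbb R^m$. If moreover $\phi(t,t)=0$ for all $t\in\mathbb R^m$, then (7) forces $z=v$ and reduces to (3).*

*Proof.* As before, (7) says exactly that (5) holds for every $p=(a,a',s,t,b)$ in $P=U_2\times U_1\times E\times D$. Taking $s=b=a$ and $t=a'$ gives $f(a,x)\le\phi(a,a')$ whenever $a\in D$ and $(a,a')\in E$. In the other cases this inequality is trivial, so (2) follows.

Conversely, assume (2). Put $y(p)=(s-a,\,t-a',\,b-a)$. The function $h$ from the previous proof is real-valued and convex on the convex set $C=\{(y(p),a,a')\mid p\in P\}$, and it is nonnegative where $y=0$. The point $\bar p=(\bar a,\bar a',\bar a,\bar a',\bar a)$ satisfies $y(\bar p)=0$. For any $p\in P$, condition (6) shows that $p'=\bar p-\varepsilon(p-\bar p)$ lies in $P$ for small $\varepsilon>0$, and $y(p')=-\varepsilon y(p)$. So Lemma A.2 applies and gives (5) on $P$. The last assertion follows by putting $s=t$ in (5). □

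The next two examples show that neither condition (6) nor the variable $z$ can simply be dropped. In both, $m=L=1$ and $A=1$.

**Example 1.** Let $a_0=0$, $Z_1=Z_2=\{0\}$, $\phi=0$, and $f(a,x)=\sqrt a$ on $D=[0,\infty)$. Then (2) holds. But (5) with $s=t=0$ requires $\sqrt b\le(v+w)b$ for all $b\ge0$, which is impossible. Hence (7) has no solution. □

**Example 2.** Let $a_0=1$, $Z_1=\{0\}$, $Z_2=[0,1]$ and $f(a,x)=\tfrac34a-1$. Take the $\chi^2$-distance $\phi(s,t)=(s-t)^2/s$ on $E=(0,\infty)^2$. Condition (6) holds, and so does (2), because

$$\phi(a,1)-f(a,x)=\frac{(a-2)^2}{4a}\ge0.$$

Inequality (7) is satisfied by $(v,z,w)=(\tfrac34,1,0)$, since $f_*(\tfrac34,x)=1$ and

$$\phi^*(\tfrac34;-1)=\sup_{s,t>0}\Big\{-\frac{(s-2t)^2}{4s}\Big\}=0.$$

However, (3) has no solution. If $v\ne0$, take $t=(1-\varepsilon v)s$ with a small $\varepsilon>0$. Then $v(s-t)-\phi(s,t)=\varepsilon(1-\varepsilon)v^2s$, so $\phi^*(v;-v)=\infty$. If $v=0$, finiteness of $f_*(w,x)$ forces $w=\tfrac34$, and the left-hand side of (3) equals $\tfrac12$. □

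It follows that system (17) of Ben-Tal et al. (2015a), which specializes (3) to phi-divergences, is sufficient for the GRC but not necessary in general. This does not affect their Theorem 1, in which $\phi$ is finite everywhere. The remark concerns the 2015 discussion paper, which we have not compared with the journal version.

## 5 Concluding remarks

For real-valued $f$ and $\phi$, the GRC theorem reduces to one elementary fact: a finite convex function that is nonnegative at zero perturbation lies above a linear function of the perturbation. The variables of the reformulation are read off from the coefficients of that linear function. For restricted domains the same holds under condition (6), and the exact reformulation is then (7).

## A Linear minorants of convex functions

**Lemma A.1.** *Let $U\subset\mathbb R^d$ be nonempty and convex, and let $h:\mathbb R^k\times U\to\mathbb R$ be convex with $h(0,u)\ge0$ for all $u\in U$. Then there is a $\lambda\in\mathbb R^k$ such that $h(y,u)\ge\lambda^Ty$ for all $y\in\mathbb R^k$ and $u\in U$.*

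*Proof.* Let $k=1$. For $\sigma,\tau>0$ and $u,u'\in U$, the convex combination of $(-\sigma,u)$ and $(\tau,u')$ with weights proportional to $\tau$ and $\sigma$ has first coordinate $0$. By convexity, $\tau h(-\sigma,u)+\sigma h(\tau,u')\ge0$, that is,

$$\frac{h(-\sigma,u)}{-\sigma}\ \le\ \frac{h(\tau,u')}{\tau}.$$

Let $\lambda$ be the supremum of the left-hand side over $\sigma$ and $u$. It is finite and lies between every left-hand side and every right-hand side. This is the claim for $y\neq0$, and the claim for $y=0$ is the hypothesis.

For $k>1$, write $y=(y_1,y')$ with $y_1\in\mathbb R$. The case $k=1$, applied to $h(y_1,0,u)$, gives a $\lambda_1$ such that the convex function $h-\lambda_1y_1$ is nonnegative where $y'=0$. Now regard $(y_1,u)\in\mathbb R\times U$ as its second argument. By induction on $k$, there is a $\lambda'$ with $h-\lambda_1y_1\ge\lambda'^Ty'$ everywhere. Take $\lambda=(\lambda_1,\lambda')$. □

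The following variant is used only in Section 4.

**Lemma A.2.** *Let $C\subset\mathbb R^k\times\mathbb R^d$ be convex, and let $h:C\to\mathbb R$ be convex with $h(0,u)\ge0$ whenever $(0,u)\in C$. Suppose that for each $(y,u)\in C$ there are $\varepsilon>0$ and $u'$ with $(-\varepsilon y,u')\in C$. Then there is a $\lambda\in\mathbb R^k$ such that $h(y,u)\ge\lambda^Ty$ on $C$.*

*Proof.* Let $k=1$. If $y=0$ throughout $C$, take $\lambda=0$. Otherwise $y$ takes both signs on $C$, and the comparison of slopes above applies to all pairs $(-\sigma,u),(\tau,u')\in C$.

For $k>1$, the slice $\{(y_1,u)\mid(y_1,0,u)\in C\}$ inherits the hypotheses, so the case $k=1$ gives $\lambda_1$. The function $h-\lambda_1y_1$ on $C$, with first argument $y'$ and second argument $(y_1,u)$, then satisfies the hypotheses for $k-1$. Induction completes the proof. □
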